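# When Can One Gaussian Sensor Replace Another? A Dimension-Free Criterion for Active State Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active state tracking, a control is redundant if another control, costing no more, is more informative in Blackwell's sense. This ordering is studied here for $n$ states and Gaussian kernels with arbitrary state-dependent means and nonsingular covariances. It is shown that $N$ independent samples of one sensor reproduce a second sensor *exactly* under two conditions. First, a closed-form family of Chernoff exponents of the second sensor is at most $(1-\eta)N$ times that of the first. Second, $N\min\{1,\beta\}\ge C_0(n/\eta)^4$, where $\beta$ is the smallest nonzero Bhattacharyya distance of the first sensor and $C_0$ is an absolute constant. The first condition with $\eta=0$ is necessary. The sample threshold does not depend on the dimensions or on the second sensor, and the exponents may be infinite. The exact exchange rate between any two such sensors follows, as do a linear program for near-cheapest sample allocations and conditions for passive sensing to be optimal. Deciding the ordering exactly is proved to be strongly coNP-hard. For two states and scalar measurements, it is determined in closed form.

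## I. Introduction

In active state tracking, a controller follows a hidden Markov chain by choosing, in each time slot, which sensors to read and how many samples to pay for. Zois and Mitra [1] formulated this problem for Gaussian measurement vectors whose means and covariances depend on the state and the control. They asked when a passive strategy, which always uses the same control, is optimal. Their answer, like those of [2], [3], is expressed through Blackwell ordering [4]. To use it, one must know when one Gaussian kernel can be generated from another.

This paper addresses that question. It differs from [1] in three ways.

i. The ordering results of [1] concern two states and scalar measurements. Here the number of states, the dimensions, the means and the nonsingular covariances are arbitrary.

ii. In [1], Bhattacharyya and Chernoff exponents of pairs of states guide a heuristic strategy. We prove that their multi-state extension decides Blackwell ordering up to a factor $1-\eta$, once the number of independent samples passes an explicit threshold. Pairwise exponents do not suffice.

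iii. We prove that checking the ordering exactly is coNP-hard, although two inequalities settle it in the two-state scalar setting.

Gaussian experiments are well understood when the unknown parameter ranges over a linear space. For known noise covariance, Hansen and Torgersen [5] showed that the ordering is a positive semidefinite inequality, realized by linear processing and added noise; see [6] for a recent use. For finitely many states that inequality remains sufficient, but we show that it is not necessary.

The closest earlier work concerns many independent samples. Mu, Pomatto, Strack and Tamuz [7] proved that Rényi divergences generically decide the ordering for two states, provided the dominated experiment has bounded likelihood ratios. They also bounded the sample size. Farooq, Fritz, Haapasalo and Tomamichel [8] treated any number of states on finite alphabets, and Haapasalo [9] carried their algebraic method to Borel sample spaces. The exponents used below, and their necessity, come from these works.

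The algebraic method requires the powers of the source to dominate every experiment in the class under study. Gaussian kernels lack this property: no number of samples with variance ratio 2 can replace one sample with variance ratio 3. Their likelihood ratios are unbounded, their Rényi divergences can blow up at finite order, and exact simulation must reproduce arbitrarily remote tails. Tracking also calls for a nonasymptotic result, since samples cannot be pooled across slots in which the state changes.

Our main contribution is Theorem 1, which overcomes these difficulties with a polynomial, dimension-free sample threshold. Its proof uses a finite-sample test for Blackwell ordering, Lemma 1. We verify the test using classical tools: exponential tilting, the method of mixtures [10] and Fourier inversion.

Section II defines the problem. Section III gives the main results and their consequences for tracking. Section IV treats the exact ordering and its complexity, and Section V concludes. Proofs are in the Appendix.

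**Notation.** The $e_i$ are unit vectors and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise, and $0\cdot\infty=0$. KL denotes Kullback–Leibler divergence. The letter $C$ denotes absolute constants that may change from line to line.

## II. Problem Definition

### A. System Model

The state is a Markov chain on $\{1,\dots,n\}$, $n\ge2$, and is not affected by the controls. Each control $u$ in a finite set has a sensing cost $c(u)$ and a *Gaussian kernel*, meaning a family of densities
$$f_i=\mathcal N(m_i,Q_i),\qquad Q_i\succ0,\qquad i=1,\dots,n .$$
Given the state and the control, the measurement is drawn from this kernel independently of the past. Different kernels may have different dimensions. We write $a^N$ for $N$ conditionally independent samples of a kernel $a$. Each sample may be a vector with correlated entries.

Let $p_\ell$ be the Bayes posterior in slot $\ell$. The controller minimizes
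$$\mathbb E\sum_{\ell=1}^L\big[(1-\lambda)\varphi(p_\ell)+\lambda c(u_{\ell-1})\big],\qquad \lambda\in[0,1],\tag{1}$$
where the tracking cost $\varphi$ is continuous and concave. The mean-squared error is $\varphi(p)=1-\|p\|^2$. We use the exact filter, not the Kalman-like approximation of [1].

### B. Review of Blackwell Ordering

Let $a=(f_i)$ and $b=(g_i)$ be kernels on Euclidean spaces, with laws $F_i$ and $G_i$. We write $b\le_B a$ if a single Markov kernel $W$ satisfies $F_iW=G_i$ for all $i$.

**Fact 1** ([4], [11]). *We have $b\le_Ba$ if and only if $a$ gives at least the optimal expected payoff of $b$ in every decision problem with finitely many actions and a uniform prior. For $n=2$, each of the following is also equivalent:*

- *$\int\min\{f_2,xf_1\}\le\int\min\{g_2,xg_1\}$ for all $x>0$;*
- *in state 1, $f_2/f_1$ dominates $g_2/g_1$ in convex order.*

### C. Chernoff Exponents

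Let $\Delta$ be the probability simplex in $\mathbb R^n$, and put
$$\Delta_k=\Big\{\theta:\sum_i\theta_i=1,\ \theta_j\le0\text{ for }j\ne k\Big\},\qquad \Theta=\Delta\cup\Delta_1\cup\dots\cup\Delta_n .$$
For $\theta\in\Theta$, define
$$D_a(\theta)=\Big|\log\int\prod_if_i^{\theta_i}\Big| .$$
Write $A=\sum_i\theta_iQ_i^{-1}$ and $w=\sum_i\theta_iQ_i^{-1}m_i$. If $A\succ0$, then
$$D_a(\theta)=\tfrac12\Big|w^TA^{-1}w-\log\det A-\sum_i\theta_i\big(m_i^TQ_i^{-1}m_i+\log\det Q_i\big)\Big|,$$
and otherwise $D_a(\theta)=\infty$. These exponents add over independent samples.

The value $D_a((e_i+e_j)/2)$ is the Bhattacharyya distance between states $i$ and $j$. Let $\beta_a$ be the smallest nonzero such distance, with $\beta_a=1$ if all of them vanish.

## III. Main Results

### A. A Dimension-Free Criterion

We start with a test that does not require Gaussian kernels.

**Lemma 1.** *Let $a=(f_i)$ and $b=(g_i)$ have positive densities. Put $\varepsilon=1/(4n^2)$ and*
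$$A_k(z)=\Big\{y:\ \frac{f_j(y)}{f_k(y)}\le\varepsilon\,\frac{g_j(z)}{g_k(z)}\ \text{ for all }j\ne k\Big\}.$$
*Suppose there are a partition $B_0,\dots,B_n$ of the outcomes of $a$, sets $Z_1,\dots,Z_n$ of outcomes of $b$, and a Markov kernel $K$ such that, for all $i,k\in\{1,\dots,n\}$:*

C1) *$G_k(Z_k)\ge1-\frac1{4n}$, and $B_k\subset A_k(z)$ for every $z\in Z_k$;*

C2) *$\displaystyle\int\frac{G_k(dz)}{F_k(A_k(z))}\le1+\frac1{2n}$;*

C3) *$\displaystyle\int_{B_0}F_i(dy)\,K(y,\cdot)\le\varepsilon G_i$.*

*Then $b\le_Ba$.*

*Proof:* See Appendix A.

Condition C1 compares typical outcomes. Condition C2 says that $a$ produces unusually strong evidence often enough. Condition C3 says that the ambiguous outcomes of $a$ can be hidden among the outcomes of $b$.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $a,b$ be Gaussian kernels on $n$ states, of any dimensions, and let $0<\eta<1$. If*
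$$N\min\{1,\beta_a\}\ge C_0\,(n/\eta)^4\tag{2}$$
*and*
$$D_b(\theta)\le(1-\eta)\,N\,D_a(\theta)\qquad\text{for all }\theta\in\Theta,\tag{3}$$
*then $b\le_Ba^N$. Conversely, for every $N$, the relation $b\le_Ba^N$ implies $D_b\le ND_a$ on $\Theta$.*

*Proof:* See Appendices B and C.

**Remark 1.** The kernel $b$ need not consist of independent samples. The functions $D_a$ and $D_b$ may blow up on the same boundary, as can happen when two controls share a sensor. Apart from $\beta_a$, no feature of the means or covariances enters (2).

### B. Sensing Costs

**Corollary 1.** *For any Gaussian kernels $a,b$, the exchange rate $r(a,b)=\sup\{M/N:\ b^M\le_Ba^N\}$, where $M\ge0$ and $N\ge1$, satisfies*
$$r(a,b)=\sup\{r\ge0:\ rD_b\le D_a\text{ on }\Theta\}.$$
*For $0<r<r(a,b)$, we have $b^{\lfloor rN\rfloor}\le_Ba^N$ for all large $N$.*

In the body sensing application of [1], a control allocates samples among several sensors. Consider Gaussian sensors $a_1,\dots,a_J$ that supply independent samples at prices $\delta_1,\dots,\delta_J>0$. Assume that one sample from each, taken together, separates every pair of states by Bhattacharyya distance at least $\beta>0$.

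**Corollary 2.** *For a Gaussian kernel $b$, let $\operatorname{cost}(b)$ be the least price of an allocation that dominates $b$, or $\infty$ if there is none. Let*
$$\operatorname{LP}(b)=\inf\Big\{\sum_l\delta_lw_l:\ w\ge0,\ \sum_lw_lD_{a_l}\ge D_b\text{ on }\Theta\Big\}.$$
*Then, for every $0<\eta<1$,*
$$\operatorname{LP}(b)\le\operatorname{cost}(b)\le\frac{\operatorname{LP}(b)}{1-\eta}+\Big\lceil\frac{C_0(n/\eta)^4}{\min\{1,\beta\}}\Big\rceil\sum_l\delta_l .$$

The additive term does not depend on $b$. Thus a semi-infinite linear program gives the cost to first order, uniformly over all Gaussian targets, as $\operatorname{LP}(b)$ grows.

### C. Passive versus Active Sensing

**Corollary 3.** *Let a control $u^*$ have kernel $a^N$, where (2) holds.*

i. *Suppose the kernel $b$ of every other control satisfies (3). Then always selecting $u^*$ minimizes the expected tracking cost in every slot, for every chain, horizon and $\varphi$. If $u^*$ also has the least sensing cost, this passive strategy minimizes (1).*

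ii. *Suppose the kernel $b$ of some control has $D_b(\theta)>ND_a(\theta)$ at some $\theta\in\Theta$. Then, for some $\varphi$ and a uniform predicted belief, that control has strictly smaller expected tracking cost than $u^*$.*

Corollaries 1–3 are proved in Appendix D.

## IV. The Exact Ordering and Its Complexity

### A. State-Independent Covariances

Suppose each kernel has a single covariance matrix $Q$. For $t\in\mathbb R^n$ with $\sum_it_i=0$, put
$$q_a(t)=\Big(\sum_it_im_i\Big)^TQ^{-1}\Big(\sum_it_im_i\Big).$$
Call such a $t$ a *star* if it has exactly one positive entry. Call $b$ a *linear garbling* of $a$ if it is obtained by an affine map and independent Gaussian noise. This holds exactly when $q_b\le q_a$ on all zero-sum vectors. Indeed, after whitening, that inequality says that an affine contraction carries the means of $a$ to those of $b$.

**Theorem 2.** *Let $a,b$ have state-independent covariances.*

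i. *If $b\le_Ba$, then $q_b\le q_a$ on stars. Moreover, $r(a,b)$ is the infimum of $q_a/q_b$ over stars with $q_b>0$.*

ii. *If $q_b\le(1-\eta)q_a$ on stars and $q_a(e_i-e_j)\ge16C_0(n/\eta)^4$ for all $i\ne j$, then $b\le_Ba$.*

iii. *Suppose $n\le3$, or some mean of $a$ lies in the relative interior of the convex hull of its means. Then $b\le_Ba$ only if $b$ is a linear garbling of $a$.*

*Proof:* See Appendix E.

**Example.** Let the means of $a$ form a unit square and those of $b$ a regular tetrahedron with unit edges. Both have identity covariance. Consider a star at a corner of the square, with entries $-t_1,-t_2$ at the adjacent corners and $-t_3$ at the opposite one. Then
$$q_a-\tfrac23q_b=\tfrac13(t_1-t_2)^2+\tfrac43t_3(t_1+t_2+t_3),$$
so $r(a,b)=2/3$. Pairwise exponents would predict rate 1. Linear garbling achieves rate 0, because $q_a(t)=0<q_b(t)$ for the alternating vector $t=(1,-1,1,-1)$.

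The example also shows that $\beta_a$ cannot be removed from (2). Scale all means by $s$, which does not affect (3). The functional $\int(\sum_it_if_i)^2/f_1$ cannot increase under garbling. For the alternating $t$, it is $O(s^4)$ for $a^N$ and $s^2q_b(t)+O(s^4)$ for $b$. Hence, for each fixed $N$, dominance fails when $s$ is small.

### B. Computational Complexity

**Theorem 3.** *Deciding whether $b\le_Ba$ for two Gaussian kernels is coNP-hard. This holds even for state-independent covariances and integer data bounded by a polynomial in $n$.*

*Proof:* See Appendix F.

By Fact 1 and the simulation argument of Appendix D, it is therefore coNP-hard to decide whether always using a given one of two equally priced controls is optimal for all chains and concave tracking costs.

### C. Two States and Scalar Measurements

For a scalar two-state kernel, let $\varrho=\sigma_2^2/\sigma_1^2$. When $\varrho>1$, let
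$$M=\max_y\log\frac{f_1(y)}{f_2(y)}=\frac12\log\varrho+\frac{(m_1-m_2)^2}{2(\sigma_2^2-\sigma_1^2)} .$$

**Theorem 4.** *Let $a,b$ be scalar two-state Gaussian kernels with $g_1\ne g_2$. Label the states so that $\varrho_a\ge1$.*

i. *If $\varrho_a=1$, then $b\le_Ba$ if and only if $\varrho_b=1$ and $q_b(e_1-e_2)\le q_a(e_1-e_2)$.*

ii. *If $\varrho_a>1$, then $b\le_Ba$ if and only if $1<\varrho_b\le\varrho_a$ and $M_b\le M_a$.*

*Proof:* See Appendix G.

A kernel with $g_1=g_2$ is dominated by every kernel. Hence Theorem 4 decides the ordering within and between all four cases listed in [1].

## V. Conclusions

For Gaussian kernels with finitely many states, Chernoff exponents were shown to decide Blackwell ordering up to a factor $1-\eta$, once the source supplies the number of independent samples in (2). This gave exact exchange rates, near-cheapest allocations and conditions for passive sensing. The exact ordering was shown to be coNP-hard in general and was determined for two states and scalar measurements. We do not claim that the exponent 4 in (2) is optimal. Sources that cannot be split into independent identical blocks remain to be studied.

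## Appendix

### A. Proof of Lemma 1

Fix a finite decision problem. Let $w(z)\in\mathbb R^n$ be the payoff vector of an optimal action when $b$ returns $z$. By Fact 1, it suffices to find a Markov kernel $W$, which may depend on $w$, such that
$$\int w_i\,d(F_iW)\ge\int w_i\,dG_i\qquad\text{for all }i.$$
Adding a constant to $w_k$ does not affect these inequalities. We may therefore assume
$$G_k(w_k>0)\le\tfrac1{2n}\le G_k(w_k\ge0).$$
Define
$$W_k(y,dz)=\mathbf 1\{w_k(z)>0\}\,\frac{\mathbf 1\{y\in A_k(z)\}}{F_k(A_k(z))}\,G_k(dz).$$
The function $1/F_k(A_k(z))-1$ is nonnegative and, by C2, has $G_k$-integral at most $1/(2n)$. So $W_k(y,\cdot)$ has mass at most $1/n$. By the definition of $A_k$,
$$F_kW_k=G_k|_{\{w_k>0\}},\qquad F_iW_k\le\varepsilon G_i\quad(i\ne k).$$

Let $\nu_k$ be $G_k$ conditioned on $Z_k\cap\{w_k\ge0\}$, a set of probability at least $1/(4n)$. For $i\ne k$ and $z\in Z_k$, C1 gives $F_i(B_k)\le\varepsilon g_i(z)/g_k(z)$. Hence $F_i(B_k)\nu_k\le4n\varepsilon G_i$.

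Complete $\sum_kW_k(y,\cdot)$ to a probability measure $W(y,\cdot)$. Distribute the missing mass according to $\nu_k$ when $y\in B_k$ with $k\ge1$, and according to $K(y,\cdot)$ when $y\in B_0$.

The term $W_i$ alone gives $\int w_i^+d(F_iW)\ge\int w_i^+dG_i$. Neither $W_i$ nor $\nu_i$ charges $\{w_i<0\}$. By C3 and the bounds above,
$$\int w_i^-\,d(F_iW)\le\big[(n-1)\varepsilon+4n(n-1)\varepsilon+\varepsilon\big]\int w_i^-\,dG_i\le\int w_i^-\,dG_i .$$
Subtracting proves the lemma. ∎

### B. Gaussian Estimates

A *quadratic* is a polynomial of degree at most two in a Gaussian vector. After whitening and rotation, it has the form
$$q=\sum_r\big(\tfrac12\lambda_ry_r^2+h_ry_r\big)+\text{const},\qquad \operatorname{Var}q=\tfrac12\sum_r\lambda_r^2+\|h\|^2 .$$
The quantity $\psi(q)=\log\mathbb Ee^{q-\mathbb Eq}$ is finite exactly when all $\lambda_r<1$. In that case
$$2\psi(q)=\sum_r\Big[-\lambda_r-\log(1-\lambda_r)+\frac{h_r^2}{1-\lambda_r}\Big].\tag{4}$$

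**Lemma 2.**

i. *If $\operatorname{Var}q\le1/8$, then $\psi(q)\le\operatorname{Var}q$.*

ii. *If $\psi=\psi(q)<\infty$, tilting the law by $e^q$ gives a Gaussian law. It multiplies the variance of every quadratic by at most $e^{2+12\psi}$.*

iii. *Let $f,g$ be Gaussian densities, with $\mu=\mathrm{KL}(f\|g)$. Let $\alpha\ge1$ be the least number such that the precision matrix of $g$ is at most $\alpha$ times that of $f$. Then $\operatorname{Var}_f\log(f/g)\le2\alpha\mu$ and $\alpha\le2+4\mu$.*

*Proof:* (i) Here $|\lambda_r|\le1/2$, so each summand in (4) is at most $\lambda_r^2+2h_r^2$.

(ii) The tilted covariance is $\Sigma=\operatorname{diag}(1-\lambda_r)^{-1}$, and the tilted mean is $m=\Sigma h$. By (4), $\|\Sigma\|\le\sigma:=e^{1+2\psi}$ and $\|m\|^2\le2\psi\sigma$. The tilted variance of $\frac12y^THy+v^Ty$ is
$$\tfrac12\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2+\|\Sigma^{1/2}(Hm+v)\|^2\le\sigma^2(1+8\psi)\big(\tfrac12\|H\|_F^2+\|v\|^2\big).$$
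Finally, $\sigma^2(1+8\psi)\le e^{2+12\psi}$.

(iii) Take $f=\mathcal N(0,I)$ and $g=\mathcal N(m,A^{-1})$, and let $\alpha_r$ be the eigenvalues of $A$. Then
$$2\mu=\sum_r(\alpha_r-1-\log\alpha_r)+m^TAm,\qquad \operatorname{Var}_f\log(f/g)=\tfrac12\sum_r(\alpha_r-1)^2+\|Am\|^2 .$$
Use $x-1-\log x\ge(x-1)^2/(2\max\{1,x\})$ and $x-1-\log x\ge x/2-1$. ∎

**Lemma 3.** *Let $q$ be a vector of $m$ quadratics with mean zero and identity covariance. Let $\zeta$ be $N^{-1/2}$ times the sum of $N\ge Cm^3$ independent copies of $q$. Then $\zeta$ has a density that differs from the standard normal density by at most $\frac14(2\pi)^{-m/2}$. In particular,*
$$\mathbb P(\|\zeta\|\le\delta)\ge\big(\delta/(Cm)\big)^m\qquad(0<\delta\le1),$$
*and for $m=1$ the density is at most 1.*

*Proof:* For $s\in\mathbb R^m$, let $\lambda_r,h_r$ be the coefficients of $s\cdot q$, which has variance $\|s\|^2$. Then $\mathbb Ee^{\mathrm is\cdot q}=e^{\chi(s)}$, where
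$$\chi(s)=-\frac12\sum_r\Big[\log(1-\mathrm i\lambda_r)+\mathrm i\lambda_r+\frac{h_r^2}{1-\mathrm i\lambda_r}\Big].$$
Taylor's formula gives, for all $s$,
$$\big|\chi(s)+\tfrac12\|s\|^2\big|\le\sum_r\big(\tfrac16|\lambda_r|^3+\tfrac12h_r^2|\lambda_r|\big)\le\|s\|^3 .$$
With $x=1+\sum_r\lambda_r^2$, we also have
$$-4\operatorname{Re}\chi(s)\ge\log x+2\|h\|^2/x\ge\log(1+2\|s\|^2).$$
Since $|e^u-e^v|\le|u-v|\max\{|e^u|,|e^v|\}$, it follows that
$$\big|e^{N\chi(s/\sqrt N)}-e^{-\|s\|^2/2}\big|\le N^{-1/2}\|s\|^3\,(1+2\|s\|^2/N)^{-N/4}.$$
The last factor equals $\mathbb Ee^{-\Gamma\|s\|^2/2}$, where $\Gamma$ is gamma distributed with mean 1 and shape $N/4$. For a standard normal $Z\in\mathbb R^m$, the right side therefore integrates to
$$N^{-1/2}(2\pi)^{m/2}\,\mathbb E\|Z\|^3\;\mathbb E\Gamma^{-(m+3)/2}\le C(m^3/N)^{1/2}(2\pi)^{m/2}.$$
The negative moment is bounded because $N\ge Cm^2$. Fourier inversion gives the density estimate. Integrating it over a cube of side $2\delta/\sqrt m$ gives the probability bound. ∎

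**Lemma 4.** *Let $b$ be Gaussian and $0<\gamma\le1$. Suppose $s\in\mathbb R^n$ satisfies $\theta\cdot s\ge D_b(\theta)$ on $\Delta$. Then some probability measure $\nu$ satisfies*
$$\nu\le2\exp\big((1+\gamma)(s_i+n^2/\gamma)\big)\,G_i\qquad\text{for all }i .$$

*Proof:* Let $\theta$ maximize
$$D_b(\theta)-\theta\cdot s+\frac n\gamma\sum_i\log\theta_i$$
over $\Delta$. The maximizer is in the relative interior. Let $g_\theta\propto\prod_ig_i^{\theta_i}$ be the corresponding Gaussian density, and put $\kappa_i=\mathrm{KL}(g_\theta\|g_i)$.

The derivative of $D_b$ along $e_i-\theta$ is $\kappa_i-D_b(\theta)$. Stationarity gives
$$\kappa_i+\frac n{\gamma\theta_i}=s_i+\frac{n^2}\gamma+D_b(\theta)-\theta\cdot s\le s_i+\frac{n^2}\gamma .$$
The precision matrix of $g_\theta$ is at least $\theta_i$ times that of $g_i$. By Lemma 2(iii), $\log(g_\theta/g_i)$ has variance at most $2\kappa_i/\theta_i$ under $g_\theta$. By Chebyshev's inequality, with probability at least $1/2$, all $i$ satisfy
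$$\log\frac{g_\theta}{g_i}\le\kappa_i+2\sqrt{\frac{n\kappa_i}{\theta_i}}\le(1+\gamma)\kappa_i+\frac n{\gamma\theta_i}\le(1+\gamma)\Big(s_i+\frac{n^2}\gamma\Big).$$
Let $\nu$ be $g_\theta$ conditioned on this event. ∎

### C. Proof of Theorem 1

The function $x\mapsto\prod_ix_i^{\theta_i}$ is homogeneous of degree one. It is concave for $\theta\in\Delta$ and convex for $\theta\in\Delta_k$. The converse statement follows from Jensen's inequality and additivity.

For the direct statement, (3) shows that $f_i=f_j$ implies $g_i=g_j$. After merging such states, we may assume that the $f_i$ are distinct and that at least two remain. Put
$$\gamma=\eta/10,\qquad \rho=1-10\gamma,\qquad T=N\min\{1,\beta_a\}/10 .$$
By choosing $C_0$ large, we have
$$N\ge T\ge C_1(n/\gamma)^4,\tag{5}$$
where $C_1$ is as large an absolute constant as needed. We verify Lemma 1 for $a^N$ and $b$. In this appendix, $F_i$ denotes the law of $N$ samples.

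**Step 1: typical outcomes (C1).** Fix $k$. For $j\ne k$, let $\mu_j=\mathrm{KL}(f_k\|f_j)$. Jensen's inequality gives $\mu_j\ge2\beta_a$, so $N\mu_j\ge T$. Define
$$S_j=\sum_{l=1}^N\log\frac{f_k(y_l)}{f_j(y_l)},\qquad U_j=\frac{S_j}{N\mu_j},\qquad V_j=\frac1{N\mu_j}\log\frac{g_k(z)}{g_j(z)} .$$
In state $k$, we have $\mathbb EU_j=1$. Lemma 2(iii) gives $\operatorname{Var}U_j\le(8+4/\mu_j)/N\le1/T$.

Let $\Lambda(\tau)=\log\mathbb E_ke^{\tau\cdot U}$ and $\Lambda_b(\tau)=\log\mathbb E_ke^{\tau\cdot V}$. Jensen's inequality and (3) on $\Delta_k$ give
$$\|\tau\|_1\le\Lambda(\tau),\qquad0\le\Lambda_b(\tau)\le\rho\Lambda(\tau)\qquad(\tau\ge0).\tag{6}$$
Applying Lemma 2(i) to each sample gives
$$\Lambda(xe_j)\le x+x^2/T\qquad(|x|\le T/3).\tag{7}$$

Set $B_k=\{U\ge(1-\gamma)\mathbf 1\}$ and $Z_k=\{V\le(1-2\gamma)\mathbf 1\}$. The sets $B_k$ are disjoint, since $k$ is the unique most likely state on $B_k$. Let $B_0$ be the complement of their union. Chernoff bounds with $x=\mp\gamma T/2$ yield
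$$F_k(B_k^c),\ G_k(Z_k^c)\le\varepsilon_0:=ne^{-\gamma^2T/4}.\tag{8}$$
Since $\gamma N\mu_j\ge\gamma T\ge\log(4n^2)$,
$$\{y:U(y)\ge V(z)+\gamma\mathbf 1\}\subset A_k(z).\tag{9}$$
Together with (5), this proves C1.

**Step 2: strong evidence (C2).** Define the mixture
$$\Pi(v)=\int_{\mathbb R^{n-1}}e^{\tau\cdot v-\Lambda_b(\tau)}\,(\gamma/2)^{n-1}e^{-\gamma\|\tau\|_1}\,d\tau,$$
with integrand zero where $\Lambda_b=\infty$. Then $\mathbb E_k\Pi(V)\le1$. Fix $z\notin Z_k$ such that $v=V(z)$ has $\Pi(v)<\infty$. We claim that
$$\Pi(v)\,F_k(A_k(z))\ge4n.\tag{10}$$

*A lower bound on the mixture.* By (6) and (7), $\Lambda_b(e_j)\le2$. By Jensen's inequality and $N\mu_j\ge1$, we have $\Lambda_b(-e_j)\le0$. Convexity therefore gives $\Lambda_b(w)\le2$ whenever $\|w\|_\infty\le1/n$.

Take any $\tau\ge0$ with $\Lambda(\tau)<\infty$, and put $\delta=1/(1+(\tau\cdot v)^+)$. Restrict the integral to the points $(1-\delta)\tau+\delta w$, where $w$ ranges over a cube of side $1/n$ with a vertex at the origin and with all $w_jv_j\ge0$. Convexity and (6) give
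$$\Pi(v)\ge\Big(\frac{\gamma}{2n\,(1+(\tau\cdot v)^+)}\Big)^{n-1}\exp\big(\tau\cdot v-(1-9\gamma)\Lambda(\tau)-4\big).\tag{11}$$

*Choice of the tilt.* Since $\Pi(v)$ is finite, (11) implies $\tau\cdot v\le(1-8\gamma)\Lambda(\tau)+\text{const}$, with a constant independent of $\tau\ge0$. By (6), the upper semicontinuous function
$$\tau\mapsto\tau\cdot(v+3\gamma\mathbf 1)-\Lambda(\tau)$$
tends to $-\infty$ as $\|\tau\|\to\infty$ in the nonnegative orthant. From now on, let $\tau$ be a maximizer on that orthant, and write $\Lambda_*=\Lambda(\tau)$.

The set where $\Lambda$ is finite is open, and $\Lambda$ is smooth there. Hence $u=\nabla\Lambda(\tau)$ satisfies
$$u\ge v+3\gamma\mathbf 1,\qquad\tau\cdot u=\tau\cdot v+3\gamma\|\tau\|_1.\tag{12}$$

Let $\mathbb P_\tau$ be $F_k$ tilted by $e^{\tau\cdot U}$. Under it, the samples are independent and identically distributed Gaussian vectors, and $U$ has mean $u$. Put $R=e^{2+12\Lambda_*/N}$. For $0\le s\le1$, we have $\Lambda(s\tau)\le\Lambda_*$, so the tilt of each sample under $\mathbb P_{s\tau}$ has $\psi\le\Lambda_*/N$. Lemma 2(ii) gives $\operatorname{Var}_{s\tau}U_j\le R/T$. Therefore
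$$u_j-1=\int_0^1\operatorname{Cov}_{s\tau}(U_j,\tau\cdot U)\,ds\le R\Lambda_*/T.\tag{13}$$

Since $z\notin Z_k$, (12) shows that some $u_j>1+\gamma$. If $\Lambda_*\le N$, then $R\le e^{14}$, and otherwise $\Lambda_*>N\ge T$. In both cases, (6), (12) and (13) give
$$\Lambda_*\ge e^{-14}\gamma T,\qquad1+(\tau\cdot v)^+\le R(1+\Lambda_*)^2.\tag{14}$$

*A lower bound on the probability.* Under $\mathbb P_\tau$, the vector $U-u$ is a linear image of a standardized sum $\zeta$ as in Lemma 3, of dimension at most $n-1$. Moreover, $|U_j-u_j|\le\sqrt{R/T}\,\|\zeta\|$. Taking $\|\zeta\|\le R^{-1/2}$ and using $T^{-1/2}\le\gamma$, we obtain
$$\mathbb P_\tau(\|U-u\|_\infty\le\gamma)\ge(CnR)^{-n}.$$
By (9) and (12), this event lies in $A_k(z)$. On it, $\tau\cdot U\le\tau\cdot v+4\gamma\Lambda_*$. Undoing the tilt gives
$$F_k(A_k(z))\ge(CnR)^{-n}\exp\big((1-4\gamma)\Lambda_*-\tau\cdot v\big).$$

Multiply this by (11) and use (14):
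$$\log\big[\Pi(v)F_k(A_k(z))\big]\ge5\gamma\Lambda_*-Cn\Big[\log\frac n\gamma+\frac{\Lambda_*}N+\log(1+\Lambda_*)\Big].$$
By (5) and (14), each of the three subtracted terms is at most $\gamma\Lambda_*$, and $2\gamma\Lambda_*\ge\log(4n)$. This proves (10).

Splitting the integral over $Z_k$ and its complement now gives
$$\int\frac{G_k(dz)}{F_k(A_k(z))}\le\frac1{1-\varepsilon_0}+\frac{\mathbb E_k\Pi(V)}{4n}\le1+\frac1{2n},$$
which is C2.

**Step 3: ambiguous outcomes (C3).** For $y\in B_0$, let $k$ be the first state of maximal likelihood. The corresponding $S_j$ are nonnegative, and we set $S_k=0$. Partition $B_0$ into countably many cells according to $k$ and the integers
$$l_j=\lfloor\gamma^{-1}\log(1+S_j)\rfloor .$$
Null cells may be ignored. For a cell $E$, put $x_j=e^{\gamma l_j}-1$ and $h=-\log F_k(E)$. On $E$ we have $x_j\le S_j\le e^\gamma x_j+1$. Consequently $F_i(E)\le e^{-h-x_i}$, and for $\theta\in\Delta$,
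$$e^{-ND_a(\theta)}\ge\int_Ee^{-\theta\cdot S}\,dF_k\ge\exp(-h-e^\gamma\theta\cdot x-1).$$
By (3), Lemma 4 applies with $s_i=\rho e^\gamma(h+x_i)+1$. Call the resulting measure $\nu_E$. Since $(1+\gamma)\rho e^\gamma\le1-2\gamma$,
$$F_i(E)\,\nu_E\le e^{3n^2/\gamma}F_k(E)^{2\gamma}\,G_i\le e^{3n^2/\gamma}\,\varepsilon_0^\gamma\,F_k(E)^\gamma\,G_i.\tag{15}$$
The last step uses (8). Define $K(y,\cdot)=\nu_E$ for $y\in E$.

It remains to sum over the cells. Fix $j\ne k$ and put $\omega=e^{\gamma l_j}/(N\mu_j)$. On $E$ we have $\max\{0,\omega-1\}\le U_j\le2\omega$.

- If $\omega\ge4$, Chebyshev's inequality gives $F_k(E)\le4/\omega^2$.
- If $\omega\le1/4$, let $\varsigma>0$ be the standard deviation of $U_j$. Chebyshev's inequality and the density bound of Lemma 3 give $F_k(E)\le\min\{4\varsigma^2,2\omega/\varsigma\}\le3\omega^{2/3}$.

Thus, for every $\omega$,
$$F_k(E)\le C\exp\big(-\tfrac12|\gamma l_j-\log(N\mu_j)|\big).$$
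Take the geometric mean over $j\ne k$, raise it to the power $\gamma$, and sum the resulting geometric series. Summing also over $k$ gives $\sum_EF_k(E)^\gamma\le(Cn/\gamma^2)^n$. By (15),
$$\int_{B_0}F_i(dy)\,K(y,\cdot)\le n\,(Cn/\gamma^2)^n\exp\Big(\frac{3n^2}\gamma-\frac{\gamma^3T}4\Big)G_i .$$
By (5), $\gamma^3T\ge C_1n^4/\gamma$, so the coefficient is at most $1/(4n^2)$. This is C3, and Lemma 1 completes the proof. ∎

### D. Proofs of Corollaries 1–3

*Corollary 1.* The converse in Theorem 1 gives the upper bound on $r(a,b)$. If $0<r<r'$ and $r'D_b\le D_a$, apply Theorem 1 to the Gaussian kernel $b^{\lfloor rN\rfloor}$ with $\eta=1-r/r'$.

*Corollary 2.* The lower bound is the converse in Theorem 1. For the upper bound, let $w$ be feasible and let $N$ be the ceiling in the statement. Let $a$ be the block containing $\lfloor w_l/((1-\eta)N)\rfloor+1$ samples from each sensor $l$. This block is Gaussian and has $\beta_a\ge\beta$, so (2) and (3) hold. The allocation $a^N$ uses at most $w_l/(1-\eta)+N$ samples from sensor $l$. Take the infimum over $w$.

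*Corollary 3.* In case (i), Theorem 1 shows that $u^*$ dominates every control. Consider any strategy. A controller that always reads $u^*$ can generate, slot by slot, the measurements that strategy would request. The simulated history has the correct joint law with the states, and the randomization adds no information. Its posterior is therefore a conditional expectation of the passive posterior. Jensen's inequality gives (i).

In case (ii), Theorem 1 gives $b\not\le_Ba^N$. Fact 1 supplies a finite decision problem in which $b$ is strictly better. Let $\varphi(p)$ be minus its optimal payoff at belief $p$. ∎

### E. Proof of Theorem 2

Put $d_{ij}=q_a(e_i-e_j)$. For $\theta\in\Delta$, and for a star $t$ that is positive at $k$, the closed form gives
$$D_a(\theta)=\tfrac12\sum_{i<j}\theta_i\theta_jd_{ij},\qquad D_a(e_k+t)=\tfrac12q_a(t)+\tfrac12\sum_{j\ne k}|t_j|\,d_{kj}.$$
Each $e_i-e_j$ is a star, and stars can be scaled up without bound. Hence $rD_b\le D_a$ on $\Theta$ if and only if $rq_b\le q_a$ on stars. Theorem 1 and Corollary 1 give (i).

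For (ii), let $N=\lceil C_0(n/\eta)^4\rceil$. By sufficiency of the sample mean, $a$ is equivalent to $N$ samples with covariance $NQ$. Each such sample has Bhattacharyya distances $d_{ij}/(8N)\ge1$, so Theorem 1 applies.

For (iii), when $n\le3$ every nonzero zero-sum vector is a star up to sign. Now suppose $m_k$ lies in the relative interior of the convex hull. Then some star $t^0$, strictly negative at every $j\ne k$, has $q_a(t^0)=0$. By (i), $q_b(t^0)=0$ as well. Adding a large multiple of $t^0$ turns any zero-sum vector into a star and changes neither form. ∎

### F. Proof of Theorem 3

Let a graph have $v$ vertices, adjacency matrix $A$ and independence number $\alpha$. Given an integer $1\le\kappa\le v$, deciding whether $\alpha\le\kappa$ is coNP-complete. We use the Motzkin–Straus theorem [12], as is standard in copositive programming [13]:
$$y^T(A+I)y\ge\|y\|_1^2/\alpha\qquad(y\ge0).$$

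Take $n=2v+1$ states, labeled $0$ and $(i,1),(i,2)$ for each vertex $i$. For a zero-sum $t$, put $y_i=t_{i1}+t_{i2}$ and define
$$q_a=(2\kappa+1)\,y^T\big(A+(v+1)I\big)y+40v^2\sum_i(t_{i1}-t_{i2})^2,$$
$$q_b=(2\kappa+1)v\,\|y\|^2+2\Big(\sum_iy_i\Big)^2 .$$
These forms have positive definite integer matrices, in the variables $(t_{i1},t_{i2})_i$ and $y$ respectively. To realize each by a kernel, use its matrix as the covariance and the corresponding columns as the means, with mean zero in state 0. Note that $q_b\le5v^2\|y\|_1^2$.

Suppose $\alpha>\kappa$. Put $t_{i1}=t_{i2}=-1$ on an independent set of size $\kappa+1$, and zero at the other vertices. This defines a star at 0 with $q_a-q_b=-4(\kappa+1)<0$. By Theorem 2(i), dominance fails under every common rescaling of the means.

Suppose $\alpha\le\kappa$. There are two kinds of star.

- For a star at 0 we have $y\le0$, so $q_a-q_b\ge\|y\|_1^2/\kappa\ge q_b/(5v^3)$.
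- For a star at a copy of vertex $i$, normalize its positive entry to 1. Then $\|y\|_1\le2$ and $|t_{i1}-t_{i2}|\ge1$. Hence $q_b\le20v^2$ and $q_a\ge40v^2$.

Thus $q_b\le(1-\eta)q_a$ on all stars, with $\eta=1/(6v^3)$. The second case also shows that all squared distances of $a$ are at least 1. Multiply the means of both kernels by $\lceil4\sqrt{C_0}\,(n/\eta)^2\rceil$. Theorem 2(ii) then gives $b\le_Ba$.

The rescaled kernels have polynomially bounded integer data, and they are ordered exactly when $\alpha\le\kappa$. ∎

### G. Proof of Theorem 4

For $t>0$, the integral $\int f_2^{1+t}f_1^{-t}$ is finite exactly when $t(\varrho-1)<1$. Apply the converse in Theorem 1 to this integral and to its counterpart with the states exchanged. It follows that $b\le_Ba$ forces $1\le\varrho_b\le\varrho_a$. Theorem 2 and linear garbling now give (i).

If $\varrho_a>1$, the inequality $f_1\le e^{M_a}f_2$ is preserved by garbling. Since $g_1\ne g_2$, this excludes $\varrho_b=1$, and it gives $M_b\le M_a$. So the conditions in (ii) are necessary.

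For sufficiency, let $a'$ have parameters $(\varrho_b,M_a)$. Such a kernel exists because $M_a\ge\frac12\log\varrho_b$. We show that $b\le_Ba'\le_Ba$. Normalize each kernel to $f_1=\mathcal N(0,1)$ and $f_2=\mathcal N(m,\varrho)$.

The kernels $b$ and $a'$ have equal variances, and $|m|$ is at least as large for $a'$. By the layer-cake formula, $\int\min\{f_2,xf_1\}$ is an integral of overlaps of intervals with fixed lengths and centers $|m|$ apart. It is therefore nonincreasing in $|m|$. Fact 1 gives $b\le_Ba'$.

Next put $s=1-1/\varrho$. Completing the square gives
$$X:=M+\log\frac{f_2}{f_1}=\frac s2\Big(y+\frac m{\varrho-1}\Big)^2 .$$
In state 1, $X$ has density on $(0,\infty)$ proportional to
$$x^{-1/2}e^{-x/s}\cosh\sqrt{\omega x},\qquad\omega=\frac{2(2M-\log\varrho)}{(\varrho-1)s}.$$
At fixed $M$, $\omega$ decreases with $\varrho$, so $\omega_{a'}\ge\omega_a$. The product formula for $\cosh$ gives
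$$\frac{d^2}{dx^2}\log\cosh\sqrt{\omega x}=-\sum_{l\ge1}\Big(\frac{\omega}{\omega x+(l-\frac12)^2\pi^2}\Big)^2,$$
which is nonincreasing in $\omega$. Hence the logarithm of the ratio of the density of $X$ for $a$ to that for $a'$ is convex. The difference of the two densities is therefore negative only on an interval.

Both likelihood ratios have the form $e^{X-M_a}$ and have mean one. The cut criterion [14] states that equal means and the sign pattern $+,-,+$ for the difference of densities imply convex order. With fewer sign changes, equal means force the two laws to coincide. In either case, Fact 1 gives $a'\le_Ba$. ∎

## References

[1] D.-S. Zois and U. Mitra, "Nonlinear POMDPs for active state tracking with sensing costs," arXiv:1405.5892, 2014.

[2] U. Rieder, "Structural results for partially observed control models," *Z. Oper. Res.*, vol. 35, 1991.

[3] M. Naghshvar and T. Javidi, "Active M-ary sequential hypothesis testing," in *Proc. IEEE ISIT*, 2010.

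[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[5] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, vol. 2, pp. 367–373, 1974.

[6] A. Kolchinsky, "Redundancy and synergy in multivariate Gaussians via the Blackwell order," arXiv:2610.07360, 2026.

[7] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

[8] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[9] E. Haapasalo, "Multivariate majorization of continuous statistical experiments," arXiv:2606.31296, 2026.

[10] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[11] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge Univ. Press, 1991.

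[12] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[13] E. de Klerk and D. V. Pasechnik, "Approximation of the stability number of a graph via copositive programming," *SIAM J. Optim.*, vol. 12, 2002.

[14] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, 1963.
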